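# Sharp Rerandomization via Calibrated Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerandomization restricts an experiment to assignments whose Mahalanobis imbalance in $p$ covariates is at most $a$. For their BRAIN algorithm, Lu, Liu, Lin and Wang obtain unbiasedness and a relative variance reduction of at least $(1-a/p)R^2$, assuming equal group sizes, a constant treatment effect and exact normality. We propose calibrated pool rerandomization (CPRR), a polynomial-time method that needs none of these assumptions. Let $h$ be the largest leverage, up to an explicit minor correction. When $a/p$ is at least a constant multiple of $h$, CPRR always meets the threshold and the group sizes, is exactly unbiased, and reduces the variance by at least $(1-Ch)(R^2-h)/(1-h)$. This holds in finite samples for all potential outcomes. For every covariate matrix, no unbiased design has a break-even point below $R^2=h$. The results extend to any number of strata of any sizes, to clusters, and to tiers of covariates.

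## 1 Introduction

Random assignment balances covariates on average, but a particular assignment may be badly unbalanced. Rerandomization responds by admitting only assignments $W$ whose Mahalanobis distance $M(W)$ is at most $a$. Morgan and Rubin [12] derived its variance reduction under normality and noted that it can be biased when the groups are unequal. Asymptotic theory without normality was developed for fixed $p$ in [8] and for $p=o(\log n)$ in [17].

Rejection sampling is slow at small thresholds. Faster methods use pair switching [18], Metropolis–Hastings sampling [10], or Langevin dynamics [15]. Our starting point is the BRAIN local search of Lu, Liu, Lin and Wang [9]. Their main results are unbiasedness for equal groups and the bound

$$\frac{V_{\rm CR}-\operatorname{Var}[\widehat\tau]}{V_{\rm CR}}\ge\Big(1-\frac ap\Big)R^2, \tag{1}$$

where $V_{\rm CR}$ is the variance under complete randomization (CR). This bound also assumes a constant effect and exact normality of the estimator and of the covariate imbalance. Both statistics take finitely many values, so normality can only be approximate. It cannot simply be dropped either: Section 5 shows that BRAIN can violate (1) even asymptotically.

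The strongest finite-sample guarantee we know is that of the Gram–Schmidt Walk design [1, 7], studied further in [3, 4]. It is proved for random group sizes, without a sure bound on $M(W)$. Its guaranteed variance reduction falls short of $R^2$ by order $\sqrt h$. Rao and Zhang [14] give related bounds for unequal probabilities, up to constant factors.

In this paper, we treat rerandomization as a moment problem. We write down an optimal covariance matrix for $W$ and construct a distribution on acceptable assignments with exactly that covariance and exactly the right mean. The resulting method has three properties.

1. It is exactly unbiased for unequal groups, and always satisfies $M(W)\le a$.
2. Its variance reduction falls short of $R^2$ by $O(h)$, with an exactly optimal break-even point. In particular, it satisfies (1) whenever $R^2\ge 2ph/a$.
3. It allows thresholds down to order $ph$, which is optimal in the worst case. When leverages are comparable, $p$ may be a small constant multiple of $n$.

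Several ingredients have precedents. Our rounding walk is a variance-weighted version of the Gram–Schmidt walk [1, 7], and is related to the cube method [5]. Gaussian vectors are used to steer a design's covariance in [6], and mixtures of designs appear in [14]. Our clipping step follows the truncate-and-project idea of [11]. The geometric series that makes the moments exact is the one in the usual proof of the open mapping theorem.

## 2 Problem Setup

**The Neyman–Rubin Framework.** There are $n$ units with fixed covariates $X_i\in\mathbb R^p$ and fixed potential outcomes $Y_i(1),Y_i(0)$. An assignment $W\in\{0,1\}^n$ treats $n_t\ge2$ units and leaves $n_c\ge2$ as controls. The estimand and its difference-in-means estimator are

$$\tau=\frac1n\sum_i\{Y_i(1)-Y_i(0)\},\qquad \widehat\tau=\frac1{n_t}\sum_iW_iY_i(1)-\frac1{n_c}\sum_i(1-W_i)Y_i(0).$$

**Rerandomization with the Mahalanobis Distance.** Let $\widehat\tau_X=\overline X_t-\overline X_c$, whose covariance under CR we assume nonsingular, and put

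$$M(W)=\widehat\tau_X^\top\operatorname{Cov}_{\rm CR}[\widehat\tau_X]^{-1}\widehat\tau_X .$$

Assume $V_{\rm CR}>0$. Let $R^2$ be the squared multiple correlation of $\widehat\tau$ with $\widehat\tau_X$ under CR. For a constant effect, this is the $R^2$ of [9].

**Leverage.** Let $H$ be the orthogonal projection onto the span of the centered covariates. The leverages $\ell_i=\frac n{n-1}H_{ii}$ have mean $p/(n-1)$. Define $h$ as the least $t\ge\max_i\ell_i$ such that

$$2\max_i\sqrt{t-\ell_i}\le\sum_i\sqrt{t-\ell_i}. \tag{2}$$

Thus $h=\max_i\ell_i$ unless one term in (2) exceeds all the others combined. In every case,

$$\max_i\ell_i\le h\le\tfrac n{n-2}\max_i\ell_i .$$

Indeed, at the upper value $\sum_i(t-\ell_i)\ge2t$, which implies (2). With equal leverages, $(R^2-h)/(1-h)$ is the usual adjusted $R^2$.

## 3 The CPRR Method

We first describe the algorithm and then state its statistical properties.

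### 3.1 The CPRR Algorithm

Let $z$ be $W$ centered and scaled so that its covariance under CR is $P=I-11^\top/n$. Given a hyperparameter $v$, put $\beta=(1-v)/(1-h)$. Our target covariance is

$$\Sigma=P-\beta(H-hP)-\Lambda, \tag{3}$$

where $\Lambda\succeq0$ is a small explicit matrix that gives $\Sigma$ the same diagonal as $P$. Write $\phi(z)=(z,\ zz^\top-\Sigma)$. We want acceptable assignments with $\mathbb E\phi(z)=0$.

A **candidate step** takes a request $\theta$ from a bounded convex set $\Theta$. It returns an acceptable assignment for which $\mathbb E\phi(z)$ roughly matches $\theta$, by drawing a Gaussian vector, clipping it and rounding it. A **calibration step** passes the error of one pool of candidates to the next pool as its request. Appendix A specifies $\Lambda$, $\Theta$, the candidate step and the pool size $N$.

> **Algorithm 1: Calibrated Pool Rerandomization (CPRR)**
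>
> **Input:** covariates, group sizes, threshold $a$, hyperparameter $v$.
>
> Set $\theta_0=0$. Pool $j=0,1,2,\dots$ is built as follows.
> 1. Draw $N$ independent candidates with request $\theta_j$. Let $\bar\phi_j$ be their average of $\phi$.
> 2. If $\theta_j-\bar\phi_j\notin\frac45\Theta$, discard the whole pool and return to step 1.
> 3. Set $\theta_{j+1}=\frac54(\theta_j-\bar\phi_j)$.
>
> **Output:** a uniformly chosen member of pool $J$, where $J$ is drawn independently with $\mathbb P(J=j)=\frac15(\frac45)^j$.

Only pools $0,\dots,J$ have to be built, and they are stored for later draws. Given the pools, repeated outputs are i.i.d., so they can be used in a Fisher randomization test.

### 3.2 Statistical Properties of CPRR

Fix $\kappa\in(0,1/2]$. Throughout, $C\ge2$ is a sufficiently large constant depending only on $\kappa$. Our conditions do not involve the outcomes.

**Condition 1** (allocation). $\kappa\le n_t/n\le1-\kappa$.

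**Condition 2** (threshold). $Ch\le v\le\min\{1,\ a/(Cp)\}$.

The default $v=Ch$ satisfies Condition 2 whenever $C^2h\le a/p\le1$.

**Theorem 1.** *Under Conditions 1–2, every output of CPRR treats $n_t$ units and satisfies $M(W)\le a$. Moreover, $\mathbb P(W_i=1)=n_t/n$ for all $i$, so $\mathbb E[\widehat\tau]=\tau$. Producing $B$ assignments takes $O(n^3p^2\log n\log(2B)+nB)$ operations in expectation.*

We count real arithmetic, square roots, and uniform or Gaussian draws as unit operations. Implied constants depend only on $\kappa$.

**Theorem 2.** *Under Conditions 1–2, for all potential outcomes, CPRR satisfies*

$$\frac{V_{\rm CR}-\operatorname{Var}[\widehat\tau]}{V_{\rm CR}}\ \ge\ (1-v)\,\frac{R^2-h}{1-h}. \tag{4}$$

*If the leverages are equal, then (4) is an equality.*

The right side of (4) equals $(1-v)R^2-\beta h(1-R^2)$. Since $\beta\le1$ and $v\le a/(2p)$, it is at least $(1-a/p)R^2$ whenever $R^2\ge2ph/a$. With the default $v$ it is $R^2-O(h)$.

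The next result shows that (4) is sharp. Part (i) is a unit-by-unit refinement of the trace obstruction discussed in [7].

**Theorem 3.**

*(i) Fix any covariates and any design that treats $n_t$ units. Suppose there are $\beta'>0$ and $h'$ such that, for all outcomes with $Y_i(1)=Y_i(0)$, the estimator is unbiased and its relative variance reduction is at least $\beta'(R^2-h')$. Then $h'\ge h$.*

*(ii) Let $p$ and $n/(p+1)\ge3$ be odd integers, and let $n_t=n_c$. There are covariates with $h=p/(n-1)$ for which every assignment has $M(W)\ge ph$. For these covariates, no unbiased design satisfies (4) for all outcomes with $v<h$.*

By (i), when $a<p$, no unbiased design satisfies (1) for all outcomes. By (ii), the requirements $v\gtrsim h$ and $a\gtrsim ph$ can in general be improved only by constant factors.

## 4 CPRR for Structured Randomized Experiments

### 4.1 CPRR for Stratified Randomized Experiments

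Suppose stratum $k$ has $n_k$ units, of which exactly $n_{tk}$ must be treated. For a unit $i$ in this stratum, put

$$\pi_i=\frac{n_{tk}}{n_k},\qquad\sigma_i^2=\pi_i(1-\pi_i)\frac{n_k}{n_k-1},\qquad z_i=\frac{W_i-\pi_i}{\sigma_i}.$$

Now $\widehat\tau$ and $\widehat\tau_X$ average the within-stratum differences in means with weights $n_k/n$. CR means independent complete randomization in each stratum, and $M$, $V_{\rm CR}$ and $R^2$ are defined accordingly.

Let $P$ be the projection that centers within strata. Let $\widetilde X$ have rows $\sigma_iX_i^\top/\{n\pi_i(1-\pi_i)\}$, let $H$ project onto the column space of $P\widetilde X$, and put $\ell_i=H_{ii}/P_{ii}$. A subscript $[k]$ restricts a vector or matrix to stratum $k$.

Call a stratum *thin* if one of its arms has a single unit, as in a matched pair. Define $h$ as the least $t$ such that:

- in every thin stratum, $H_{[k]}\preceq tP_{[k]}$;
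- within every other stratum, $t\ge\max_i\ell_i$ and (2) holds.

**Theorem 4.** *Suppose $\kappa\le n_{tk}/n_k\le1-\kappa$ for all $k$. Then Theorems 1, 2 and 3(i) hold for stratified experiments, with $n_{tk}$ treated units in stratum $k$ and $\mathbb P(W_i=1)=\pi_i$. The constants do not depend on the number or sizes of the strata.*

Here $h\le\kappa^{-1}\max_i\ell_i$, because a thin stratum has at most $1/\kappa$ units. Stratum indicators do not count toward $p$.

### 4.2 CPRR for Cluster Randomized Experiments

With $K$ clusters, treat each cluster as one unit whose outcomes and covariates are $K/n$ times its totals. The estimand is still $\tau$, and the theorems apply to the Horvitz–Thompson estimator. For clusters of equal size, this is the individual-level difference in means.

### 4.3 CPRR for Tiers of Covariates

Tiered criteria [13] were left open in [9]. Suppose tier $j$ has $p_j$ covariates, Mahalanobis distance $M_j$ and threshold $a_j$. Define $a$ by $p/a=\sum_jp_j/a_j$. Then Theorems 1, 2 and 4 hold with $M(W)\le a$ replaced by the simultaneous guarantees $M_j(W)\le a_j$; see Appendix B.4.

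## 5 Comparison with Existing Methods

**BRAIN.** The following example explains why we change the algorithm.

**Proposition 1.** *Fix $a\in(0,0.4]$. There is a sequence of experiments with $p=2$, $n_t=n_c$, no treatment effect, $R^2=1$ and $h\to0$, in which BRAIN with its default hyperparameters has*

$$\liminf\operatorname{Var}[\widehat\tau]/V_{\rm CR}\ge a\,\mathbb P(\chi_1^2>a)>a/2 .$$

The bound (1) would make this ratio at most $a/2$. Under CPRR with the default $v$, it tends to zero.

**The Gram–Schmidt Walk.** Take whitened covariates and equal probabilities, and write $h$ here for $\max_iH_{ii}$. The covariance bound of [7] is $\{\varphi I+(1-\varphi)H/h\}^{-1}$, where $\varphi\in(0,1)$. With $1/v=\varphi+(1-\varphi)/h$, it guarantees a reduction of

$$(1-v)\frac{R^2-h/v}{1-h/v}$$

relative to independent assignment. This has the form of (4), with $h/v$ in place of $h$. For fixed $R^2\in(0,1)$, the best choice is $v\asymp\sqrt h$, with a shortfall of order $\sqrt h$. CPRR has a shortfall of order $h$ while also enforcing the group sizes and the threshold.

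## 6 Conclusion

We have shown that a hard balance threshold and fixed group sizes are compatible with exact control of the first two moments of a design. This gives unbiasedness for unequal groups and a finite-sample variance bound with the optimal break-even point.

**Limitations.** The constant $C$ from our proof is very large. CPRR has costly preprocessing, and we have not implemented it or claimed that it matches BRAIN's practical speed. We do not treat cumulative balance in sequential experiments, or allocation fractions tending to zero.

# Appendix

Appendix A completes the description of CPRR, and Appendix B contains the proofs. We work in the setting of Section 4.1. A simple experiment is the case of one stratum.

## A Algorithmic Description of CPRR

### A.1 Notation and the Target Covariance

Put $Q=P-H$ and $\Gamma=Q+vH$, so that $vP\preceq\Gamma\preceq P$. We have $H_{ii}\le h$ and $\kappa/2\le\sigma_i^2\le1/2$.

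An assignment is *feasible* if it has the prescribed group sizes, that is, if $z=Pz$. The *box* is the image of $[0,1]^n$ under $W\mapsto z$. It contains $[-\kappa,\kappa]^n$. A variable with mean $t$ on the two endpoints of its $i$th side has variance

$$d_i(t)=P_{ii}+\alpha_it-t^2,\qquad\alpha_i=(1-2\pi_i)/\sigma_i .$$

Let $y_i=\frac{\sigma_i}n\{Y_i(1)/\pi_i+Y_i(0)/(1-\pi_i)\}$. Since $\operatorname{Cov}_{\rm CR}[z]=P$ and $\widehat\tau_X=\widetilde X^\top z$,

$$\widehat\tau-\tau=y^\top z,\quad M=z^\top Hz,\quad V_{\rm CR}=y^\top Py,\quad R^2=\frac{y^\top Hy}{y^\top Py}. \tag{5}$$

The matrix $\Lambda$ in (3) is block diagonal. On a thin stratum, set $\Lambda_{[k]}=\beta(hP-H)_{[k]}$. On any other stratum, put $r_i=\beta P_{ii}(h-\ell_i)$ and distinguish two cases.

- Suppose $2\max r_i\le\sum r_i$. Lay arcs of lengths $r_i$ around a circle of circumference $\sum r_i$. Give the edge $\{i,j\}$ the length of the part of arc $i$ antipodal to arc $j$. This graph has no loops and has degrees $r_i$. Let $\Lambda_{[k]}$ be its Laplacian.
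- Otherwise, (2) gives a closed planar polygon with side lengths $\sqrt{r_i}$. For example, split all sides but the longest greedily into two groups and form a triangle. Let $\Lambda_{[k]}$ be the Gram matrix of the side vectors. Its trace is below $2\max r_i$.

In both cases $\Lambda_{[k]}$ is positive semidefinite, with zero row sums, diagonal $(r_i)$ and norm at most $2\max r_i$. Hence $0\preceq\Lambda\preceq2hP$. Also, $\Sigma$ agrees with $P$ on the diagonal and on the block of every thin stratum.

### A.2 Requests and Constants

Every assignment satisfies $z_i^2=P_{ii}+\alpha_iz_i$. The assignments of a thin stratum are affinely independent, so there

$$z_{[k]}z_{[k]}^\top=P_{[k]}+\mathcal L_k(z_{[k]})$$

for a linear map $\mathcal L_k$.

Let $\mathcal V$ be the linear space of pairs $(m,S)$ such that $m=Pm$, $S=PSP$ is symmetric, $S_{ii}=\alpha_im_i$ for all $i$, and $S_{[k]}=\mathcal L_k(m_{[k]})$ on thin strata. Then $\phi(z)\in\mathcal V$ for every feasible $z$. Define

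$$\Theta=\{(m,S)\in\mathcal V:\ mm^\top\preceq\gamma^2\Sigma,\ -\eta\Sigma\preceq S\preceq2\Sigma\}.$$

The constants are chosen in the following order, each depending only on $\kappa$.

1. Take $\eta$ sufficiently small, and put $\epsilon=\eta^2$ and $n_0=\lceil\epsilon^{-3}\rceil$.
2. Take $\gamma\le\epsilon$ sufficiently small.
3. Take $C_0$ sufficiently large, and then $C_1$ sufficiently large.

Set

$$C=2C_0,\qquad N=\lceil C_1n\log n\rceil,\qquad\Delta=2n_0^2h/\kappa,\qquad\lambda=\Delta/\epsilon .$$

A stratum is *small* if $n_k\le n_0$ and *large* otherwise. All thin strata are small.

### A.3 The Rounding Walk

The input is a point $q\in[0,1]^r$ and a matrix $U$ whose columns satisfy $\|Hu_j\|^2\le\Delta$. In the *constrained* version, the indices are partitioned into groups, each with an integer sum of $q$. The *free* version has no such groups.

At the current point $t$, an index is active if $0<t_j<1$. Put $D_j=t_j(1-t_j)$ for active indices and $D_j=0$ otherwise. A direction is *permitted* if it is supported on the active indices and, in the constrained version, sums to zero in each group.

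Choose an active index $i$ with the smallest $D_i$. Among permitted directions with $w_i=1$, minimize

$$\langle w,w\rangle_t=\sum_{j\text{ active}}\frac{w_j^2}{D_j}+\frac{\|HUw\|^2}{\lambda}.$$

Move to one of the two endpoints of the segment $(t+\mathbb Rw)\cap[0,1]^r$, with probabilities that give the move mean zero. Repeat until no index is active.

The free walk also allows *early freezing*: the segment may be shortened, and indices may be declared permanently inactive.

### A.4 The Candidate Step

We need a rounding law for a small stratum. Drop the subscript $k$, and let the stratum have $\nu$ units, smaller arm size $s$ and scale $\sigma$. Let $x=Px$ satisfy $\|x\|_\infty\le\kappa/2$.

The *pair law* $\rho_x$ chooses $s$ disjoint ordered pairs uniformly and puts all unpaired units in the larger arm. Independently in each pair $(i,j)$, it treats $i$ with probability

$$\frac12+\frac{\sigma(\nu-1)}{2s}(x_i-x_j)\in[0,1],$$

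and otherwise treats $j$.

Let $c$ clip each coordinate to $[-\kappa/16,\kappa/16]$, and put $\psi(g)=g-c(g)$. The acceptance matrix is $A=H/a$ unless stated otherwise.

> **Algorithm 2: Candidate with request $(m,S)\in\Theta$**
>
> 1. Draw $g\sim N(0,\Omega)$, where $\Omega=\eta\Sigma+S$. Set
> $$x=m+P\{c(g)+c(H\psi(g))\}.$$
> 2. *Small strata.* In round $l=1,\dots,n_0$, assign the $l$th unit of each small stratum that has one. Under $\rho_{x_{[k]}}$, conditional on the earlier rounds, let $q_k$ be that unit's treatment probability. Let $u_k$ be the conditional mean of $z_{[k]}$ if the unit is treated minus that if it is not, extended by zero to $\mathbb R^n$. Take $u_k=0$ if $q_k\in\{0,1\}$. Make the assignments jointly by the free walk.
> 3. *Large strata, first pass.* Run the free walk on their units with $q_i=\pi_i+\sigma_ix_i$ and $u_i=e_i/\sigma_i$. Let $\xi=U(t-q)$ be the displacement. Shorten the segments so that each stratum mean of $\xi$ stays in $[-\epsilon\kappa/2,\epsilon\kappa/2]$, and freeze a stratum when its mean reaches an endpoint. Set $x'=x+(1-\epsilon)P\xi$.
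> 4. *Large strata, second pass.* Run the constrained walk from $q_i=\pi_i+\sigma_ix_i'$, with the same $u_i$ and with the strata as groups.
> 5. Call the resulting assignment $z$ a *proposal*. Return it if $z^\top Az\le1$ and $z^\top Hz\le C_0vp$. Otherwise restart.

## B Additional Theoretical Results and Proofs

Theorems 1, 2 and 4 rest on the following result.

**Theorem 5.** *Assume $\kappa\le\pi_i\le1-\kappa$ for all $i$ and $C_0h\le v\le1$. Let $\Sigma$ be any symmetric matrix that agrees with $P$ on the diagonal and on the blocks of thin strata. Let $A\succeq0$, and suppose*

$$(1-1/C_0)\Gamma\preceq\Sigma\preceq2\Gamma,\qquad\operatorname{tr}(A\Gamma)\le1/C_0 .$$

*Then every output of Algorithm 1 is feasible and satisfies $z^\top Az\le1$. Conditionally on the pools,*

$$\mathbb Ez=0,\qquad\mathbb Ezz^\top=\Sigma .$$

*The running time is as in Theorem 1.*

We assume these hypotheses in B.1–B.3. In B.1–B.2, constants in $O(\cdot)$ depend on $\kappa$ but not on $\eta$ or the later choices in A.2. For matrices, $O(\cdot)$ refers to the operator norm.

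### B.1 Clipping and Rounding

**Lemma 1.** *In step 1 of Algorithm 2, $x=Px$, $\|x\|_\infty\le\kappa/2$, $\mathbb Ex=m$, and*

$$\mathbb E(x-g)(x-g)^\top\preceq O(\epsilon^2)\Gamma .$$

*Consequently, $\mathbb Exx^\top=\Omega+O(\epsilon)$ and $\mathbb Ex_i^2=\eta P_{ii}+O(\epsilon)$.*

*Proof.* We have $|m_i|\le\gamma$, and centering at most doubles the sup norm. Hence $\|x\|_\infty\le\gamma+\kappa/4\le\kappa/2$. Since $x-m$ is an odd function of $g$, we get $\mathbb Ex=m$. Also $0\preceq\Omega\preceq3\Sigma\preceq6I$ and $\Omega_{ii}=\eta P_{ii}+\alpha_im_i\le2\eta$.

The Gaussian Poincaré inequality [2] states that $\operatorname{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$ for Lipschitz $f$ and standard Gaussian $G$. Let $F$ be an odd, $\sqrt6$-Lipschitz vector function of $G$. Then $\mu^\top\psi(F)$ has mean zero. Almost everywhere, its squared gradient norm is at most $6\sum_i\mu_i^21\{|F_i|>\kappa/16\}$. Therefore

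$$\mathbb E\psi(F)\psi(F)^\top\preceq6\max_i\mathbb P(|F_i|>\kappa/16)\,I. \tag{6}$$

First take $F=g=\Omega^{1/2}G$. The probability in (6) is at most $2e^{-\kappa^2/(1024\eta)}\le\epsilon^2$, so $\mathbb E\psi(g)\psi(g)^\top\preceq6\epsilon^2I$.

Next take $F=H\psi(g)$, which is also odd and $\sqrt6$-Lipschitz. It satisfies $\mathbb EF_i^2\le6\epsilon^2H_{ii}$. By Chebyshev's inequality, the right side of (6) is $O(\epsilon^2h)I$.

Finally,

$$x-g=m-Q\psi(g)-P\psi(H\psi(g)).$$

The second-moment matrices of the three terms are bounded by $2\epsilon^2\Gamma$, $6\epsilon^2Q$ and $O(\epsilon^2h)P$. Since $Q\preceq\Gamma$ and $hP\preceq\Gamma$, the displayed claim follows. The consequences follow by Cauchy–Schwarz. ∎

**Lemma 2.** *The displacement $\xi=U(t_{\rm final}-q)$ of the rounding walk has mean zero. For every $\mu$,*

$$\mathbb E(\mu^\top\xi)^2\le L^2\Big[\sum_jq_j(1-q_j)\{\mu^\top(I-H)u_j\}^2+\lambda\|H\mu\|^2\Big].$$

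*Here $L=1+\epsilon$ for the free walk, with or without early freezing, and $L=2+\epsilon$ for the constrained walk.*

*Proof.* We first show that the chosen direction satisfies

$$D_i\langle w,w\rangle_t\le L. \tag{7}$$

For the free walk, compare $w$ with $e_i$. For the constrained walk, the group of $i$ has an integer sum, so it contains another active index $j$. Compare $w$ with $e_i-e_j$, using $D_i\le D_j$ and $D_i\le1/4$.

Define the potential

$$\Psi(t)=\min_{b,f}\Big[\sum_jD_j(\mu^\top u_j-b^\top Hu_j-f_j)^2+\lambda\|b\|^2\Big],$$

where $f=0$ for the free walk and $f$ is constant on groups for the constrained walk. Let $r_j$ be the residuals at a minimizer, and put $\widetilde w_j=D_jr_j$. The normal equations say that $\widetilde w$ is permitted and $HU\widetilde w=\lambda b$. Hence

$$\mu^\top Uw=\sum_jr_jw_j+b^\top HUw=\langle\widetilde w,w\rangle_t=D_ir_i\langle w,w\rangle_t .$$

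The last equality holds because $\widetilde w-\widetilde w_iw$ is permitted and vanishes at $i$, so it is orthogonal to the minimizer $w$. By (7), $|\mu^\top Uw|\le L|r_i|$.

For the mean-zero move $t'=t+\delta w$, we have $\mathbb ED_j'\le D_j-w_j^2\mathbb E\delta^2$, with equality if nothing is frozen early. Bounding $\Psi(t')$ by its value at the old minimizer gives

$$\Psi(t)-\mathbb E\Psi(t')\ge r_i^2\,\mathbb E\delta^2\ge L^{-2}\,\mathbb E(\delta\mu^\top Uw)^2 .$$

Sum over the steps, using $\Psi\ge0$ and the orthogonality of martingale increments. Then bound $\Psi(q)$ by taking $b=H\mu$ and $f=0$. ∎

**Lemma 3.** *On each small stratum, the pair law $\rho_x$ has mean $x$. Averaging over step 1 of Algorithm 2,*

$$\mathbb E\operatorname{Cov}_{\rho_x}[z]\preceq\{1-\eta/2+O(\epsilon)\}I .$$

*Proof.* We restrict all vectors and matrices to the stratum. The law $\rho_0$ is complete randomization. Relative to it, a pair $(i,j)$ shifts the conditional mean of $z$ by

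$$\frac{\nu-1}{2s}(e_i-e_j)(e_i-e_j)^\top x .$$

This shift has expectation $x/s$, which proves the first claim.

Put $G=\mathbb Exx^\top$. On a thin stratum, the expected covariance is $P+\mathcal L_k(m)-G$. By Lemma 1 and the definition of $\mathcal V$, this equals $(1-\eta)P+O(\epsilon)$.

Now let $s\ge2$. Expanding the second moment, and using independence between pairs given the pairing, we find

$$\mathbb E\operatorname{Cov}_{\rho_x}[z]=P+\mathcal L(m)+\mathcal T(G)-G .$$

Here $\mathcal L$ is a linear map depending only on the two arm sizes, and

$$\mathcal T(G)=\frac{(s-1)(\nu-1)^2}{4s}\,\mathbb E\big[(G_{ii'}-G_{ij'}-G_{ji'}+G_{jj'})(e_i-e_j)(e_{i'}-e_{j'})^\top\big],$$

with $i,j,i',j'$ uniformly chosen distinct indices. Only finitely many maps $\mathcal L$ occur for $\nu\le n_0$. We choose $\gamma$ so that $\|\mathcal L(m)\|\le\epsilon$ for all of them whenever $\|m\|_\infty\le\gamma$.

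Decompose

$$G=P\operatorname{diag}(f)P+G^\circ,\qquad f_i=\frac\nu{\nu-2}\Big(G_{ii}-\frac{\operatorname{tr}G}{\nu(\nu-1)}\Big).$$

Then $G^\circ$ has zero diagonal and zero row sums. Lemma 1 gives $f_i=\eta+O(\epsilon)$, so $G^\circ=G-\eta P+O(\epsilon)$.

The four-term factor in $\mathcal T$ vanishes for $P\operatorname{diag}(f)P$. For $G^\circ$, its mean given $i,i'$ is

$$G^\circ_{ii'}\Big(1+\frac2{\nu-2}+\frac2{(\nu-2)(\nu-3)}\Big)=\frac{\nu-1}{\nu-3}G^\circ_{ii'} .$$

The four terms of the outer product contribute equally. Thus

$$\mathcal T(G)=\omega G^\circ,\qquad\omega=\frac{s-1}s\cdot\frac{(\nu-1)^2}{\nu(\nu-3)},$$

and the expected covariance is $(1-\omega\eta)P-(1-\omega)G+O(\epsilon)$.

If $\nu\ge5$, then $2\le s\le\nu/2$ gives $1/2\le\omega\le1$, and the claim follows from $G\succeq0$. If $\nu=4$, then $\omega=9/8$ and $\|G\|\le\operatorname{tr}G=3\eta+O(\epsilon)$. This gives the bound $1-3\eta/4+O(\epsilon)$. ∎

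### B.2 Moments of a Candidate

**Lemma 4.** *A proposal $z$ is feasible, $\mathbb E[z\mid g]=x$, and*

$$\mathbb E(z-x)(z-x)^\top\preceq\{1-\eta/2+O(\epsilon)\}\Gamma .$$

*Proof.* Each column $u$ used in a walk has at most $n_0$ nonzero entries, each of size at most $\sqrt{2/\kappa}$. Since $\|He_i\|\le\sqrt h$, we have $\|Hu\|^2\le\Delta$, as required. The rounds and passes give successive martingale increments, so their covariances add. Each increment lies in the range of $P$, and $P(I-H)=Q$.

*Small strata.* Each assignment in step 2 has the prescribed probability given the entire past. Hence stratum $k$ has law $\rho_{x_{[k]}}$ given $g$. The expected sum of $q_k(1-q_k)u_ku_k^\top$ over the rounds is the covariance of this law. Let $I_{\rm s}$ be the coordinate projection onto the small strata. By Lemmas 2 and 3, step 2 contributes at most

$$\{1-\eta/2+O(\epsilon)\}QI_{\rm s}Q+O(n_0\lambda)H .$$

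*First pass.* Lemma 1 gives $\mathbb Ed_i(x_i)\le1-\eta+O(\epsilon)$. By Lemma 2, the increment $x'-x$ contributes at most

$$\{1-\eta+O(\epsilon)\}Q(I-I_{\rm s})Q+O(\lambda)H .$$

Let $\bar\xi=(I-P)\xi$ be the vector of stratum means. Then

$$x'=(1-\epsilon)(x+\xi)+\epsilon\Big(x-\frac{1-\epsilon}\epsilon\bar\xi\Big).$$

The first point on the right lies in the box, and the second has sup norm at most $\kappa$. So $x'$ lies in the box. Since also $x'=Px'$, step 4 starts with the prescribed integer group sums and ends at a feasible assignment.

*Second pass.* Apply Lemma 2 to the first pass, with $\mu$ the indicator of a large stratum divided by $n_k$. Since $H\mu=0$, the stratum mean of $\xi$ has variance $O(1/n_k)=O(\epsilon^3)$. By Chebyshev's inequality, that stratum is frozen with probability $O(\epsilon)$.

If the stratum is not frozen, each of its coordinates $x_i'$ is within $O(\epsilon)$ of an endpoint. Thus $\mathbb Ed_i(x_i')=O(\epsilon)$ on all large strata. By Lemma 2, step 4 contributes at most $O(\epsilon)Q+O(\lambda)H$.

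The total is at most $\{1-\eta/2+O(\epsilon)\}Q+O(n_0\lambda)H$. Since $v\ge C_0h$, a sufficiently large $C_0$ makes the coefficient of $H$ at most $v/2$. ∎

**Lemma 5.** *For every $\theta\in\Theta$, a proposal is accepted with probability at least $1-\gamma^4$. The accepted candidate satisfies*

$$\mathbb Ezz^\top\preceq5\Sigma,\qquad\theta-\mathbb E\phi(z)\in\tfrac35\Theta .$$

*Proof.* Write $\theta=(m,S)$, and fix $\mu$ with $\mu^\top\Sigma\mu=1$. Then $\mu^\top\Gamma\mu\le1+O(\epsilon)$. For a proposal, put $Z=\mu^\top z$, $Z_0=\mu^\top g$ and $s_\mu=\mu^\top S\mu\in[-\eta,2]$. Thus $\mathbb EZ_0^2=\eta+s_\mu$. Lemmas 1 and 4 give

$$\mathbb EZ=\mu^\top m,\qquad\mathbb E[ZZ_0]=\eta+s_\mu+O(\epsilon),$$

$$\mathbb EZ^2\le1+s_\mu+\eta/2+O(\epsilon)\le4 .$$

Hence a proposal has $\mathbb Ezz^\top\preceq4\Sigma\preceq8\Gamma$. Let $\mathcal E$ be the acceptance event. Since $\operatorname{tr}(H\Gamma)=vp$, Markov's inequality gives $\mathbb P(\mathcal E^c)\le16/C_0\le\gamma^4$. It follows that

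$$|\mathbb E[Z\mid\mathcal E]-\mu^\top m|=O(\gamma^2)\le\tfrac35\gamma,\qquad\mathbb E[Z^2\mid\mathcal E]\le1+s_\mu+\tfrac35\eta\le5 .$$

For a lower bound, note that $Z_0$ is Gaussian. By Hölder's inequality,

$$|\mathbb E[ZZ_01_{\mathcal E^c}]|\le\|Z\|_2\|Z_0\|_4\,\mathbb P(\mathcal E^c)^{1/4}=O(\gamma).$$

Using $Z^2\ge2ZZ_0-Z_0^2$, we obtain

$$\mathbb E[Z^2\mid\mathcal E]\ge2\mathbb E[ZZ_01_{\mathcal E}]-\mathbb EZ_0^2\ge\eta+s_\mu-O(\epsilon)\ge s_\mu .$$

The pair $(m',S')=\theta-\mathbb E[\phi(z)\mid\mathcal E]$ belongs to $\mathcal V$. We have shown that $|\mu^\top m'|\le\frac35\gamma$ and

$$\mu^\top S'\mu=1+s_\mu-\mathbb E[Z^2\mid\mathcal E]\in[-\tfrac35\eta,\ 1].$$

Since $\Sigma$ is positive definite on the range of $P$, this proves $(m',S')\in\frac35\Theta$. ∎

### B.3 Proof of Theorem 5

**Each pool is accepted with probability at least $1/2$.** For a candidate, put $\widetilde z=\Sigma^{-1/2}z$, with the inverse taken on the range of $P$. The acceptance rule gives

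$$\|\widetilde z\|^2\le2(\|z\|^2+z^\top Hz/v)\le C_2n,\qquad C_2=4/\kappa+2C_0 .$$

Lemma 5 gives $\mathbb E\widetilde z\widetilde z^\top\preceq5I$.

The matrix Bernstein inequality [16] states the following. If $F_1,\dots,F_N$ are i.i.d. centered symmetric $n\times n$ matrices with $\|F_1\|\le b$ and $\|\mathbb EF_1^2\|\le u$, then

$$\mathbb P\Big(\Big\|\frac1N\sum_lF_l\Big\|>t\Big)\le2n\exp\Big(-\frac{Nt^2/2}{u+bt/3}\Big).$$

Apply it to $\widetilde z\widetilde z^\top-\mathbb E\widetilde z\widetilde z^\top$ with $b=C_2n$, $u=5C_2n$ and $t=\eta/5$. For large $C_1$, the failure probability is at most $1/4$.

The pool average of $\widetilde z$ has mean squared error at most $5n/N$. So for large $C_1$, it is within $\gamma/5$ of its expectation with probability at least $3/4$.

When both estimates hold, $\mathbb E\phi(z)-\bar\phi_j\in\frac15\Theta$. Lemma 5 and convexity then give $\theta_j-\bar\phi_j\in\frac45\Theta$. By induction, all pools are almost surely well defined, and every $\theta_j$ lies in $\Theta$.

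**The moments are exact.** By construction, $\bar\phi_j=\theta_j-\frac45\theta_{j+1}$. Since $\Theta$ is bounded, the output satisfies

$$\mathbb E[\phi(z)\mid\text{pools}]=\frac15\sum_{j\ge0}\Big(\frac45\Big)^j\Big(\theta_j-\frac45\theta_{j+1}\Big)=\frac15\theta_0=0 .$$

Every output is an accepted candidate, so it is feasible and satisfies $z^\top Az\le1$.

**Running time.** Each step of a walk makes an index inactive, so a proposal uses $O(n)$ steps. Each step minimizes a diagonal-plus-rank-$p$ quadratic form under disjoint sum constraints. By the Woodbury identity, this costs $O(np^2)$. The conditional probabilities for a small stratum cost $O(1)$ by enumeration.

Factoring $\Omega$, drawing the Gaussian vectors and checking a pool cost $O(n^3\log n)$. Thus a pool costs $O(n^3p^2\log n)$ in expectation, whatever its request. The maximum of $B$ independent geometric indices has expectation $O(\log(2B))$, and reading an output costs $O(n)$. ∎

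### B.4 Proofs of Theorems 1, 2 and 4

Take $\Sigma$ from (3). Since $1-\beta(1-h)=v$, we have $\Sigma-\Gamma=\beta hQ-\Lambda$. Therefore

$$-2hP\preceq\Sigma-\Gamma\preceq hP .$$

Because $\Gamma\succeq vP$ and $v\ge2C_0h$, this matrix satisfies the hypotheses of Theorem 5. For $A=H/a$, Condition 2 gives $\operatorname{tr}(A\Gamma)=vp/a\le1/C_0$.

Theorem 5 and (5) now give Theorem 1 and the identity

$$\operatorname{Var}[\widehat\tau]=y^\top\Sigma y=V_{\rm CR}\{1-\beta(R^2-h)\}-y^\top\Lambda y .$$

Since $\Lambda\succeq0$, this proves (4).

If the leverages all equal $\ell$ and no thin stratum has more than three units, then $h=\ell$ and $\Lambda=0$, so equality holds. Here we use that a symmetric matrix of order at most three with zero row sums is determined by its diagonal. This covers the simple experiment. In a general stratified experiment, the equality clause of Theorem 2 is to be read as requiring $\ell_i=h$ for all $i$. Then $\Lambda$ has zero diagonal and again vanishes.

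For tiers, $M_j=z^\top H_jz$ for a rank-$p_j$ projection $H_j\preceq H$. Take $A=\sum_jH_j/a_j$. Then $\operatorname{tr}(A\Gamma)=vp/a$, and $z^\top Az\le1$ implies $M_j\le a_j$ for all $j$.

The remaining claim of Theorem 4, the stratified form of Theorem 3(i), is proved next. ∎

### B.5 Proof of Theorem 3

(i) Even with no treatment effect, $y$ in (5) ranges over all of $\mathbb R^n$. Unbiasedness therefore forces $\mathbb Ez=0$. By A.2, the matrix $\Sigma'=\mathbb Ezz^\top$ agrees with $P$ on the diagonal and on thin blocks. The assumed variance bound says that

$$\Lambda'=P-\beta'(H-h'P)-\Sigma'\succeq0 .$$

On a thin stratum this gives $H_{[k]}\preceq h'P_{[k]}$.

On any other stratum, $\Lambda'_{ii}=\beta'P_{ii}(h'-\ell_i)$, so $h'\ge\ell_i$. The block $\Lambda'_{[k]}$ has zero row sums, so it is the Gram matrix of vectors summing to zero. The triangle inequality gives (2) with $t=h'$. Hence $h'\ge h$.

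(ii) Divide the units into $p+1$ categories of equal odd size, and use $p$ category indicators as covariates. All leverages equal $h=p/(n-1)$. In each category, the sum of $2W_i-1$ is odd. Therefore

$$M(W)\ge\frac{n-1}n\cdot\frac{(p+1)^2}n\ge\frac{p^2}{n-1}=ph .$$

Applying (4) to an orthonormal basis of the range of $H$ gives $\mathbb EM(W)\le vp$. Hence $v\ge h$. ∎

### B.6 Proof of Proposition 1

Let $n$ be even and $k=\lfloor n^{1/4}\rfloor$. Call $2k$ units special and the others ordinary. The first covariate is $+1$ on half the ordinary units, $-1$ on the other half, and zero on special units. The second is defined in the same way with the roles reversed. Set $Y_i(1)=Y_i(0)=X_{i2}$. Then $R^2=1$ and $h=O(1/k)$.

Let $T_j=\sum_iX_{ij}(2W_i-1)$, and let $Z_j$ be $T_j$ divided by its standard deviation under CR. Then $M=Z_1^2+Z_2^2$. BRAIN is symmetric under $W\mapsto1-W$, so $\operatorname{Var}[\widehat\tau]/V_{\rm CR}=\mathbb EZ_2^2$ at its output.

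With its default hyperparameters, BRAIN starts from CR and pairs all treated units with controls at random. Its first sweep visits these pairs in random order, makes each swap that lowers $M$, and stops once $M\le a$. With probability tending to one, the following hold.

- No pair has two special units, since $k^2/n\to0$.
- The first $\lfloor n^{2/3}\rfloor$ pairs have no special unit, since $kn^{-1/3}\to0$.
- Among those pairs, at least $n^{2/3}/5$ swaps would change $T_1$ by $+4$, and at least $n^{2/3}/5$ would change it by $-4$.
- Initially $|T_1|\le n^{0.6}$.

Work on these events, and suppose also that initially $Z_2^2>a$. By the finite-population central limit theorem, this has probability tending to $\mathbb P(\chi_1^2>a)$.

After the first $\lfloor n^{2/3}\rfloor$ pairs, $|T_1|\le2$ and $Z_2$ is unchanged. Later ordinary swaps never increase $|T_1|$, and each of the at most $2k$ mixed swaps changes $T_1$ by $2$. Hence $Z_1^2=O(n^{-1/2})$ for the rest of the sweep.

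A mixed swap changes $Z_2$ by an amount of order $n^{-1/8}$. So while $M>a$, it is accepted exactly when it lowers $|Z_2|$. Every special unit lies in one pair, and switching all those that contribute with the sign of $Z_2$ would carry $Z_2$ past zero. BRAIN therefore stops during this sweep.

Just before the last swap, $Z_2^2>a-O(n^{-1/2})$. So the output has $Z_2^2\ge a-o(1)$, and

$$\liminf\mathbb EZ_2^2\ge a\,\mathbb P(\chi_1^2>a).$$

The median of $\chi_1^2$ exceeds $0.4$, which gives the strict inequality. ∎
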